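# Sets of Relative Pareto Minimizers to Compact Multiobjective Problems: Classification and Scalarization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine which sets can be solution sets of a multiobjective problem when optimality is understood in the quasi relative or intrinsic relative sense of Bao and Mordukhovich. Fix a compact metric feasible set and a closed convex ordering cone, in a Banach space, with empty relative interior and nonempty quasi relative interior. A set is the set of quasi relative minimizers of some continuous objective if and only if it is nonempty and coanalytic and either is countable or contains a Cantor set. If the cone has intrinsic relative interior points, the intrinsic relative minimizers can simultaneously form any $G_\delta$ superset. For continuous compact-valued objectives, the sets of quasi relative optimal decisions are exactly the nonempty $\boldsymbol\Sigma^1_2$ sets. Their Lebesgue measurability is therefore independent of ZFC, already for the interval $[0,1]$ and the positive cone of $\ell^2$. Every cone of the above kind admits a $C^\infty$ objective of one variable whose quasi relative minimizers form a non-Borel set. No Borel family of lower semicontinuous scalar problems generates these minimizers.

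**Keywords:** Multiobjective optimization, relative Pareto minimizers, quasi relative interior, solution sets, scalarization, coanalytic sets

**Mathematics Subject Classification (2020):** 90C29, 49J53, 46B40, 54H05

## 1 Introduction

This paper concerns the *structure of solution sets* in multiobjective optimization with ordering cones that have no interior points. Let $Z$ be a real Banach space, let $\Theta\subset Z$ be a closed convex cone that is not a linear subspace, and write $z_1\le z_2$ when $z_2-z_1\in\Theta$. By a *compact problem* we mean

$$\text{minimize } f(x)\quad\text{subject to } x\in\Omega, \tag{1.1}$$

where $\Omega$ is a nonempty compact metric space and $f\colon\Omega\to Z$ is continuous. Each subset $\widetilde\Theta\subset\Theta\setminus\{0\}$ defines a solution set

$$\operatorname{Sol}(f;\widetilde\Theta):=\{x\in\Omega\mid f(x)-f(y)\notin\widetilde\Theta\ \text{ for all } y\in\Omega\}. \tag{1.2}$$

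The choices $\widetilde\Theta=\Theta\setminus\{0\}$ and $\widetilde\Theta=\operatorname{int}\Theta$ give the *Pareto* and the *weak Pareto* minimizers.

Many natural cones have empty interior, and Bao and Mordukhovich [1] proposed three substitutes for it in (1.2):

- The *relative interior* $\operatorname{ri}\Theta$ is the interior of $\Theta$ in its closed linear span.
- The *intrinsic relative interior* $\operatorname{iri}\Theta$ consists of the points $z\in\Theta$ such that $\operatorname{cone}(\Theta-z)$ is a linear subspace.
- The *quasi relative interior* $\operatorname{qri}\Theta$ of Borwein and Lewis [5] consists of the points $z\in\Theta$ such that the closure of $\operatorname{cone}(\Theta-z)$ is a linear subspace.

We have $\operatorname{ri}\Theta\subset\operatorname{iri}\Theta\subset\operatorname{qri}\Theta$, with equalities if $\operatorname{ri}\Theta\neq\emptyset$ [4, Theorem 2.12]. Moreover, $\operatorname{qri}\Theta\ne\emptyset$ if $Z$ is separable [5, Theorem 2.19]. Denote the sets of *quasi relative* and *intrinsic relative minimizers* by

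$$Q(f):=\operatorname{Sol}(f;\operatorname{qri}\Theta),\qquad I(f):=\operatorname{Sol}(f;\operatorname{iri}\Theta).$$

If $\operatorname{iri}\Theta=\emptyset$, the second notion is left undefined in [1], while our formula gives $I(f)=\Omega$. These notions go beyond the one based on $\operatorname{ri}\Theta$ only when

$$\operatorname{ri}\Theta=\emptyset\quad\text{and}\quad\operatorname{qri}\Theta\neq\emptyset. \tag{1.3}$$

The positive cones of $\ell^p$ and $L^p[0,1]$, $1\le p<\infty$, satisfy (1.3). So does the cone $\{z\in\ell^2\mid |z_k|\le z_1/k \text{ for } k\ge2\}$, which also has intrinsic relative interior points.

Weak Pareto minimizers of a compact problem form a closed set, and Pareto minimizers form a $G_\delta$ set. Relative minimizers were designed to lie between these two notions, which suggests the following question:

*Which subsets of $\Omega$ can be the sets of relative Pareto minimizers to a problem (1.1)?*

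Earlier work on relative minimizers deals with existence, optimality conditions, and scalarization; see [1, 8, 9, 19] and the discussion of quasi relative interiors in [18]. We have not found the above question in this literature.

We answer it for every cone satisfying (1.3) and every compact metric space $\Omega$. The possible sets $Q(f)$ are exactly the *nonempty coanalytic sets that are countable or contain a Cantor set*. When $\operatorname{iri}\Theta\neq\emptyset$, the set $I(f)$ can be prescribed at the same time, and the only restrictions are that it is a $G_\delta$ set and contains $Q(f)$. Thus quasi relative minimizers can form much more complicated sets than either classical notion allows, and the list of possibilities is the same for all cones in (1.3).

This has a consequence for scalarization. Intrinsic relative minimizers can always be obtained by solving a parametric family of scalar problems. For quasi relative minimizers, we show that a Borel family of lower semicontinuous scalar problems is available for all compact problems *if and only if* $\operatorname{ri}\Theta\ne\emptyset$.

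Section 2 collects the tools we need. Section 3 develops the geometry of the cones in (1.3). In particular, it shows that such a cone can enforce arbitrary continuous equality constraints between comparable points. Section 4 proves the classification and its counterpart for set-valued objectives. Section 5 treats smooth objectives and scalarization, and shows that convexity restores Borel solution sets.

We write $\mathbb B$ for the closed unit ball of $Z$, $\mathbb N:=\{1,2,\dots\}$, and $\Theta^+:=\{z^*\in Z^*\mid z^*\ge0\text{ on }\Theta\}$. Countable sets may be finite, and the distance to the empty set is $\infty$. The cone $\Theta$ need not be pointed, and $Z$ need not be separable.

## 2 Basic Tools of Convex Analysis and Descriptive Set Theory

From now on we assume that $\operatorname{qri}\Theta\neq\emptyset$. Fix $e\in\operatorname{qri}\Theta$, choosing $e\in\operatorname{iri}\Theta$ whenever the latter set is nonempty, and put $Y:=\Theta-\Theta$.

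For $z\in\Theta$ we have $\operatorname{cone}(\Theta-z)=\Theta-\mathbb R_+z$. By the bipolar theorem, $z\in\operatorname{qri}\Theta$ if and only if every $z^*\in\Theta^+$ vanishing at $z$ vanishes on $\Theta$; cf. [5]. Since $\Theta$ is not a subspace, the set $\Lambda:=\{z^*\in\Theta^+\mid\langle z^*,e\rangle=1\}$ is nonempty, and

$$\operatorname{qri}\Theta=\{z\in\Theta\mid \langle z^*,z\rangle>0\ \text{ for all } z^*\in\Lambda\}. \tag{2.1}$$

Fix $e^*\in\Lambda$ and define

$$\mu_n(z):=\min\{\langle z^*,z\rangle\mid z^*\in\Lambda,\ \|z^*\|\le n\|e^*\|\},\qquad \nu(z):=\sup\{t\in\mathbb R\mid z-te\in\Theta\}.$$

The minimum is attained by weak\* compactness. The functions $\mu_n$ are Lipschitz continuous, nonnegative on $\Theta$, and nonincreasing in $n$.

**Proposition 2.1 (descriptions of relative interiors).**

(i) *We have $\operatorname{qri}\Theta=\{z\in\Theta\mid\mu_n(z)>0\text{ for all }n\}$. In particular, this set is $G_\delta$.*

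(ii) *Let $\operatorname{iri}\Theta\ne\emptyset$. Then $\nu\colon Z\to[-\infty,\infty)$ is concave, superadditive, upper semicontinuous, and finite on $Y$. Moreover, $\Theta=\{\nu\ge0\}$ and $\operatorname{iri}\Theta=\{\nu>0\}$. In particular, $\operatorname{iri}\Theta$ is $F_\sigma$.*

(iii) *Both $\operatorname{qri}\Theta$ and $\operatorname{iri}\Theta$ are stable under multiplication by positive numbers and addition of elements of $\Theta$. The functional $e^*$ is strictly positive on both.*

**Proof.** Assertion (i) restates (2.1).

For (ii), note that $\nu\le e^*$ and that $\{\nu\ge t\}=te+\Theta$, since $\Theta$ is closed. This gives upper semicontinuity, concavity, and superadditivity. The cone $\Theta-\mathbb R_+z$, with $z\in\Theta$, is a subspace exactly when every element of $\Theta$ lies below a positive multiple of $z$. The point $e$ has this property, so $\nu$ is finite on $Y$. Another point $z\in\Theta$ has it exactly when $e$ lies below a positive multiple of $z$, that is, when $\nu(z)>0$.

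Assertion (iii) follows from (2.1) and (ii). △

We turn to descriptive set theory, for which our reference is Kechris [14]. Let $\Delta:=\{0,1\}^{\mathbb N}$. A *Cantor set* is a homeomorphic copy of $\Delta$. The set $\Delta_\infty\subset\Delta$ of sequences with infinitely many ones is $G_\delta$ and is homeomorphic to $\mathbb N^{\mathbb N}$.

A subset of a Polish space $\Omega$ is *analytic* if it is the projection of a closed subset of $\Omega\times\mathbb N^{\mathbb N}$. Complements of analytic sets are *coanalytic*. Projections of coanalytic subsets of $\Omega\times\mathbb N^{\mathbb N}$ are the $\boldsymbol\Sigma^1_2$ *sets*. Equivalently, these are the continuous images of coanalytic sets. We use the following facts.

- **(D1)** If $\Omega$ is compact and $A\subset\Omega$ is analytic, there is a compact set $H\subset\Omega\times\Delta$ with $A=\{x\mid (x,t)\in H\text{ for some }t\in\Delta_\infty\}$. This follows from the definition by taking a closure.
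- **(D2)** Projections of Borel sets are analytic. Every uncountable Polish space has an analytic subset that is not Borel. A set is Borel if and only if it is both analytic and coanalytic [14, Section 14].
- **(D3)** Every uncountable Borel set contains a Cantor set [14, Theorem 13.6].
- **(D4)** If $T$ and $\Omega$ are Polish and a Borel subset of $T\times\Omega$ has compact sections in $\Omega$, then its projection to $T$ is Borel [14, Section 28].

We also need three facts from general topology; see [6, 14]. Every nonempty compact metric space is a continuous image of $\Delta$. A continuous mapping from a closed subset of a metric space into a convex subset of a normed space extends continuously with values in that convex set (Dugundji's theorem). Finally, the quotient of a compact metric space by a closed equivalence relation $\sim$ is compact and metrizable. Hence there are continuous functions $g_j$ with values in $[0,1]$ such that

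$$x\sim y\iff g_j(x)=g_j(y)\ \text{ for all } j\in\mathbb N. \tag{2.2}$$

## 3 Geometry of Ordering Cones with Empty Relative Interiors

In this section we assume (1.3). All the objectives we construct take values in the closure of $Y$, so we may and do assume here that $Y$ is dense in $Z$. Thus $\operatorname{int}\Theta=\emptyset$. Put

$$\Theta_0:=\Theta\setminus\operatorname{qri}\Theta,\qquad D:=\{z\in\Theta\mid\langle e^*,z\rangle=1\},$$

$$O_n:=\begin{cases}\{z\in\Theta\mid\mu_n(z)>0\}&\text{if }\operatorname{iri}\Theta=\emptyset,\\ \{z\in\Theta\mid\mu_n(z)>0,\ \nu(z)<1/n\}&\text{if }\operatorname{iri}\Theta\neq\emptyset.\end{cases}$$

By Proposition 2.1, the sets $O_n$ are relatively open in $\Theta$, decrease with $n$, and satisfy

$$\bigcap_{n}O_n=\operatorname{qri}\Theta\setminus\operatorname{iri}\Theta. \tag{3.1}$$

**Lemma 3.1 (density properties).**

(i) *For every compact set $K\subset Z$, the set $\Theta+K$ is closed and nowhere dense.*

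(ii) *The set $\Theta_0$ is dense in $\Theta$. The sets $\Theta_0\cap D$ and $O_n\cap D$ are dense in $D$.*

**Proof.** Closedness in (i) is clear. Choose $u_k\to0$ with $e+u_k\notin\Theta$. Separation gives $z_k^*\in\Theta^+$ with $\|z_k^*\|=1$ and $0\le\langle z_k^*,e\rangle\le\|u_k\|$. Every weak\* cluster point of $\{z_k^*\}$ belongs to $\Theta^+$ and vanishes at $e$. It therefore vanishes on $Y$ and equals zero. Hence $z_k^*\to0$ weak\*, and so uniformly on compact sets. If $z+r\mathbb B\subset\Theta+K$ with $r>0$, then

$$\langle z_k^*,z\rangle-r\ge\min_{u\in K}\langle z_k^*,u\rangle,$$

which is impossible for large $k$.

For (ii), recall the Bishop–Phelps theorem [3]: the support points of a closed convex set in a Banach space are dense in its boundary. Here the boundary of $\Theta$ is $\Theta$ itself. At a support point some nonzero $z^*\in\Theta^+$ vanishes. This functional does not vanish on $\Theta$, so the point belongs to $\Theta_0$. Thus $\Theta_0$ is dense in $\Theta$, and normalization by $e^*$ shows that $\Theta_0\cap D$ is dense in $D$.

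Convex combinations with $e$ show that $D\cap\{\mu_n>0\}$ is dense in $D$. If $\operatorname{iri}\Theta\neq\emptyset$, the set $D\cap\{\nu<1/n\}$ contains $\Theta_0\cap D$ and is dense as well. Both sets are relatively open, so $O_n\cap D$ is dense. △

The next lemma allows us to forbid all comparisons between different classes of an equivalence relation, while leaving the comparisons within each class unchanged.

**Lemma 3.2 (enforcing equality constraints).** *Let $\Omega$ be a compact metric space, let $q\colon\Omega\to Z$ and $g_j\colon\Omega\to[0,1]$ be continuous, and define $\sim$ by (2.2). For any summable sequence $\varepsilon_j>0$ there are $v_j\in\varepsilon_j\mathbb B$ such that $f:=q+\sum_jg_jv_j$ satisfies*

$$f(x)-f(y)\in\widetilde\Theta\iff \big[\,x\sim y\ \text{ and }\ q(x)-q(y)\in\widetilde\Theta\,\big] \tag{3.2}$$

*for all $x,y\in\Omega$ and all $\widetilde\Theta\subset\Theta$.*

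**Proof.** Put $K:=q(\Omega)-q(\Omega)$. It suffices to find $v_j\in\varepsilon_j\mathbb B$ such that

$$\sum_jt_jv_j\notin\Theta+K\quad\text{for all } t\in[-1,1]^{\mathbb N}\setminus\{0\}. \tag{3.3}$$

Indeed, taking $t_j=g_j(x)-g_j(y)$ then shows that $f(x)-f(y)\in\Theta$ forces $x\sim y$. For such pairs, $f(x)-f(y)=q(x)-q(y)$.

The space $V:=\prod_j\varepsilon_j\mathbb B$ is complete in the metric $\sum_j\|v_j-v_j'\|$. The set $[-1,1]^{\mathbb N}\setminus\{0\}$ is the union of the countably many compact sets

$$T=\{t\in[-1,1]^{\mathbb N}\mid \alpha t_j\ge1/m\},\qquad j,m\in\mathbb N,\quad \alpha\in\{-1,1\}.$$

Fix one of them, and let $V_T$ consist of those $v\in V$ for which $\sum_it_iv_i\notin\Theta+K$ whenever $t\in T$. This set is open, because disjoint compact and closed sets have positive distance.

If $v\notin V_T$, then $\alpha v_j\in\Theta+K'$, where

$$K':=[1,m]\cdot\Big(K-\Big\{\sum_{i\ne j}t_iv_i\ \Big|\ t\in T\Big\}\Big).$$

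The set $K'$ is compact and does not depend on $v_j$. By Lemma 3.1(i), an arbitrarily small change of $v_j$ within $\varepsilon_j\mathbb B$ brings $v$ into $V_T$. Thus every $V_T$ is open and dense, and the Baire category theorem gives (3.3). △

The following construction is a Cantor scheme of the kind used in Hurewicz's theorem on sets that are not $F_\sigma$; cf. [14, Sections 7 and 21]. We record a size estimate for later use with smooth objectives. For a finite binary word $s$, its length is $|s|$, and $t|n$ denotes the first $n$ digits of $t\in\Delta$.

**Lemma 3.3 (a Cantor family of directions).** *Let $\varepsilon_n>0$, $n\ge0$, tend to zero. There are points $w_s\in D$, indexed by finite binary words, with $w_{s0}=w_s$ and $\|w_{s1}-w_s\|\le\varepsilon_{|s|}$, such that $\theta(t):=\lim_n w_{t|n}$ defines a continuous mapping $\theta\colon\Delta\to D$ satisfying*

$$\theta(t)\in\operatorname{qri}\Theta\setminus\operatorname{iri}\Theta\ \text{ for } t\in\Delta_\infty,\qquad\theta(t)\in\Theta_0\ \text{ for } t\notin\Delta_\infty. \tag{3.4}$$

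**Proof.** Choose recursively points $w_s\in\Theta_0\cap D$ and open balls $B_s$ of $D$, centered at $w_s$ and of radius at most $\varepsilon_{|s|}$, such that

$$w_{s0}=w_s,\qquad \overline{B_{s0}}\cup\overline{B_{s1}}\subset B_s,\qquad B_{s1}\subset O_{|s|+1}.$$

This is possible by Lemma 3.1(ii), since the relatively open set $B_s\cap O_{|s|+1}$ is nonempty and therefore meets $\Theta_0$.

As $D$ is complete, $\theta$ is well defined and continuous, and $\theta(t)\in B_{t|n}$ for all $n$. If $t$ has finitely many ones, then $\theta(t)$ is one of the points $w_s\in\Theta_0$. Otherwise $\theta(t)$ belongs to infinitely many of the decreasing sets $O_n$, and (3.1) applies. △

The last lemma will handle countable solution sets. Its proof alternates small perturbations with freezing the mapping on closed sets, a technique familiar from infinite-dimensional topology [2].

**Lemma 3.4 (mappings into the cone with prescribed preimages).** *Let $\Omega$ be a compact metric space and $Q\subset I\subset\Omega$, where $Q$ is countable and $I$ is $G_\delta$. If $\operatorname{iri}\Theta=\emptyset$, assume that $I=\Omega$. Then there is a continuous mapping $h\colon\Omega\to\Theta$ such that*

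$$h(x)\in\operatorname{qri}\Theta\iff x\notin Q,\qquad h(x)\in\operatorname{iri}\Theta\iff x\notin I.$$

**Proof.** List $Q$ without repetitions as $s_1,s_2,\dots$. If $Q$ is finite, omit below everything that refers to a nonexistent $s_n$. Write $\Omega\setminus I=\bigcup_nE_n$ with $E_n$ closed, and define open sets

$$U_0:=\Omega,\qquad U_n:=U_{n-1}\setminus(E_n\cup\{s_n\}).$$

Note that $s_n\in U_{n-1}$. Let $\Theta^\circ$ denote $\operatorname{iri}\Theta$ if this set is nonempty, and $\operatorname{qri}\Theta$ otherwise. Call a mapping *locally finite-dimensional* on an open set if each point of that set has a neighborhood whose image spans a finite-dimensional subspace.

Starting from $h_0\equiv e$ and $\delta_0\equiv1$, we construct continuous mappings $h_n\colon\Omega\to\Theta$ such that

- (a) $\|h_n(x)-h_{n-1}(x)\|\le\delta_{n-1}(x)$ for all $x\in\Omega$;
- (b) $h_n(s_n)\in\Theta_0$ and $h_n(U_{n-1}\setminus\{s_n\})\subset\Theta^\circ\cap O_n$;
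- (c) $h_n$ is locally finite-dimensional on $U_n$.

Here

$$\delta_n(x):=\min\Big\{\tfrac12\delta_{n-1}(x),\ \operatorname{dist}(x,\Omega\setminus U_n),\ \tfrac13\operatorname{dist}\big(h_n(x),\Theta\setminus O_n\big)\Big\}.$$

This function is continuous and, by (b), positive exactly on $U_n$. Suppose that $h_{n-1}$ has been constructed. Write $U:=U_{n-1}$ and $\delta:=\delta_{n-1}$, and note that $h_{n-1}(U)\subset\Theta^\circ$.

*Step 1.* We find a continuous $h'\colon\Omega\to\Theta$, locally finite-dimensional on $U$, such that

$$\|h'-h_{n-1}\|\le\delta/2\ \text{ on }\Omega,\qquad h'(U)\subset\Theta^\circ\cap O_n. \tag{3.5}$$

If $\operatorname{iri}\Theta=\emptyset$, take $h':=h_{n-1}$. Otherwise consider the closed nowhere dense set $M:=\Theta-h_{n-1}(\Omega)$.

Any two points $a,b\in Y\setminus M$ can be joined by a polygonal path in $Y\setminus M$ arbitrarily close to $[a,b]$. Indeed, Lemma 3.1(i) and the density of $Y$ give arbitrarily small $u\in Y$ outside $M-[a,b]$. For small such $u$, the path with vertices $a,\ a+u,\ b+u,\ b$ misses $M$.

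Choose $a_j\in Y\setminus M$ with $\|a_j\|\le2^{-j-2}$ for $j\ge0$. Join $a_{j+1}$ to $a_j$ by such a path inside $2^{-j-1}\mathbb B$, parametrized by $[2^{-j-1},2^{-j}]$. This yields a continuous, locally finite-dimensional curve $\gamma\colon(0,1]\to Y\setminus M$ with $\|\gamma(r)\|\le r$.

For $x\in U$ put $v(x):=\gamma(\delta(x)/2)$ and

$$\psi(x,t):=\nu\big(h_{n-1}(x)+tv(x)\big),\qquad t\in[0,1].$$

A finite concave function on a finite-dimensional space is continuous, so $\psi$ is continuous on $U\times[0,1]$. It is concave in $t$. We have $\psi(x,0)>0$, while $\psi(x,1)<0$ because $v(x)\notin M$. Hence there is a unique $\tau(x)\in(0,1)$ with

$$\psi(x,\tau(x))=\tfrac12\min\{\psi(x,0),1/n\}.$$

Uniqueness and the compactness of $[0,1]$ imply that $\tau$ is continuous. Put $h':=h_{n-1}+\tau v$ on $U$ and $h':=h_{n-1}$ elsewhere. Since $\|v\|\le\delta/2$ and $\delta$ vanishes off $U$, this mapping is continuous. It is locally finite-dimensional on $U$ and satisfies (3.5).

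*Step 2.* Take an open ball $B$ about $h'(s_n)$ with $B\cap\Theta\subset O_n$ and diameter less than $\delta(s_n)/4$. By Lemma 3.1(ii) there is $w\in B\cap\Theta_0$. Choose a continuous $\chi\colon\Omega\to[0,1]$ that equals $1$ at $s_n$ and nowhere else, and that vanishes outside

$$\{x\in\Omega\mid h'(x)\in B,\ \delta(x)>\delta(s_n)/2\}.$$

Set $h_n:=(1-\chi)h'+\chi w$. Wherever $\chi\neq0$, we have $h_n\in B\cap\Theta\subset O_n$ and $\|h_n-h'\|\le\delta/2$. On $U\setminus\{s_n\}$ we have $h_n\in\Theta^\circ$ by Proposition 2.1(iii). Thus (a)–(c) hold.

*Step 3.* The mappings $h_n$ converge uniformly to a continuous $h\colon\Omega\to\Theta$ with $\|h-h_n\|\le2\delta_n$. In particular, $h=h_n$ off $U_n$, so $h(s_n)\in\Theta_0$.

If $x\notin I$ and $n$ is the first index with $x\in E_n$, then $h(x)=h_n(x)\in\operatorname{iri}\Theta$ by (b). If $x\in I\setminus Q$, then $x\in U_n$ for all $n$, and

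$$\|h(x)-h_n(x)\|<\operatorname{dist}\big(h_n(x),\Theta\setminus O_n\big).$$

Hence $h(x)\in O_n$ for all $n$, and (3.1) completes the proof. △

## 4 Classification of Sets of Relative Pareto Minimizers

We begin with the restrictions on solution sets. They do not require (1.3).

**Proposition 4.1 (necessary properties of solution sets).** *For every compact problem, $I(f)$ is a $G_\delta$ set containing $Q(f)$. The set $Q(f)$ is nonempty and coanalytic, and it either is countable or contains a Cantor set.*

**Proof.** The complement of $\operatorname{Sol}(f;\widetilde\Theta)$ is the projection of

$$\{(x,y)\in\Omega\times\Omega\mid f(x)-f(y)\in\widetilde\Theta\}.$$

If $\widetilde\Theta$ is $F_\sigma$, this set and its projection are $\sigma$-compact, so $\operatorname{Sol}(f;\widetilde\Theta)$ is $G_\delta$. If $\widetilde\Theta$ is $G_\delta$, the projection is analytic. By Proposition 2.1, $I(f)$ is therefore $G_\delta$ and $Q(f)$ is coanalytic. The inclusion $Q(f)\subset I(f)$ is clear.

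Now consider the $G_\delta$ set

$$M:=\operatorname{Sol}\big(f;\{z\in\Theta\mid\langle e^*,z\rangle>0\}\big)\subset Q(f).$$

For any $y\in\Omega$, a minimizer of $e^*\circ f$ over the compact set $\{u\in\Omega\mid f(u)\le f(y)\}$ belongs to $M$. Thus $M\neq\emptyset$, and Proposition 2.1(iii) gives

$$\Omega\setminus Q(f)=\bigcup_{u\in M}\{x\in\Omega\mid f(x)-f(u)\in\operatorname{qri}\Theta\}.$$

If $M$ is uncountable, it contains a Cantor set by (D3). If $M$ is countable, the last formula shows that $Q(f)$ is Borel, and (D3) applies to $Q(f)$ itself. △

Our main result says that under (1.3) there are no other restrictions.

**Theorem 4.2 (classification of sets of relative minimizers).** *Let $\Theta$ satisfy (1.3), let $\Omega$ be a nonempty compact metric space, and let $Q,I\subset\Omega$. There is a continuous $f\colon\Omega\to Z$ with $Q(f)=Q$ and $I(f)=I$ if and only if both of the following hold:*

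(i) *$Q$ is nonempty and coanalytic, and it either is countable or contains a Cantor set;*

(ii) *$I$ is a $G_\delta$ set containing $Q$, with $I=\Omega$ in the case $\operatorname{iri}\Theta=\emptyset$.*

**Proof.** Necessity follows from Proposition 4.1. For sufficiency, we replace $Z$ by the closure of $Y$ and use the results of Section 3.

**Case 1: $Q$ is countable.** Take $h$ from Lemma 3.4, fix $s\in Q$, and put $f(x):=\operatorname{dist}(x,s)\,h(x)$. Then $f(s)=0$ and $f(\Omega)\subset\Theta$. By Proposition 2.1(iii), $x\notin Q(f)$ if and only if $f(x)\in\operatorname{qri}\Theta$, which happens if and only if $x\notin Q$. The same argument gives $I(f)=I$.

**Case 2: $Q$ contains a Cantor set $C$.** We shall attach to each $x\notin C$ its own set of competitors in $C$, and then remove all other comparisons by Lemma 3.2. Embed $\Omega$ isometrically in a Banach space $X$.

*Step 1: coding $Q$ and $I$ by a compact set.* Take $H$ from (D1) for $A=\Omega\setminus Q$, and take $\theta$ from Lemma 3.3. Write $\Omega\setminus I=\bigcup_nE_n$ with $E_n$ closed, fix $w\in\Theta_0\cap D$, and put

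$$\Gamma:=\{(x,\theta(t))\mid(x,t)\in H\}\ \cup\ \big(\Omega\times\{w\}\big)\ \cup\ \bigcup_{n\in\mathbb N}E_n\times\big\{(1-\tfrac1n)w+\tfrac1ne\big\}.$$

This is a compact subset of $\Omega\times D$. If some $E_n$ is nonempty, then $e\in\operatorname{iri}\Theta$, and so $(1-\frac1n)w+\frac1ne\in\operatorname{iri}\Theta$. By (3.4) and the inclusion $Q\subset I$, the sections $\Gamma(x):=\{z\mid(x,z)\in\Gamma\}$ satisfy

$$\Gamma(x)\cap\operatorname{qri}\Theta\ne\emptyset\iff x\notin Q,\qquad\Gamma(x)\cap\operatorname{iri}\Theta\ne\emptyset\iff x\notin I. \tag{4.1}$$

*Step 2: a preliminary objective.* Let $K$ be the closed convex hull of $\Gamma\cup\{0\}$ in $X\times Z$, which is compact. Choose a continuous surjection

$$\sigma=(\sigma_n)_{n\ge0}\colon C\to W:=\prod_{n\ge0}2^{-n}K.$$

Put $d(x):=\operatorname{dist}(x,C)/\operatorname{diam}\Omega$. Extend each $\sigma_n$ continuously to $\Omega$ with values in $2^{-n}K$, and multiply the extension by $\max\{0,1-2^{n+1}d\}$. We obtain a continuous extension $\sigma\colon\Omega\to W$ such that

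$$\sigma_n(x)=0\quad\text{whenever } d(x)\ge2^{-n-1}. \tag{4.2}$$

With $\operatorname{pr}_Z$ denoting the projection onto $Z$, the uniformly convergent series

$$q(x):=-\sum_{n\ge0}\operatorname{pr}_Z\sigma_n(x)$$

defines a continuous mapping $q\colon\Omega\to Z$.

*Step 3: attaching competitors.* The compact sets $\Omega_n:=\{x\in\Omega\mid2^{-n-1}\le d(x)\le2^{-n}\}$, $n\ge0$, cover $\Omega\setminus C$. For $x\in\Omega_n$ and $z\in\Gamma(x)$ put

$$p(n,x,z):=\big(\sigma_0(x),\dots,\sigma_{n-1}(x),\ d(x)\,(x,z),\ 0,0,\dots\big)\in W.$$

Say that $c\in C$ is *attached to* $x$ if $\sigma(c)=p(n,x,z)$ for some such $n$ and $z$. By (4.2), we then have

$$q(x)-q(c)=d(x)\,z. \tag{4.3}$$

Every $z\in\Gamma(x)$ occurs in (4.3), since $\sigma(C)=W$.

A point $c$ is attached to at most one $x$. Indeed, the last nonzero coordinate of $\sigma(c)$ is $d(x)(x,z)$. Since $\langle e^*,z\rangle=1$, this coordinate determines $d(x)>0$ and hence $x$.

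We can therefore define an equivalence relation $\sim$ on $\Omega$ as follows. For $x\notin C$, the class $[x]$ consists of $x$ and the points attached to it. Two unattached points of $C$ are equivalent if their $\sigma$-values coincide. Observe that *any* two points of $C$ with the same $\sigma$-value are equivalent.

*Step 4: the relation is closed.* Let $a_k\sim b_k$ with $a_k\to a$ and $b_k\to b$. If infinitely many of these pairs consist of unattached points of $C$, then $a,b\in C$ and $\sigma(a)=\sigma(b)$, so $a\sim b$.

Otherwise, after passing to a subsequence, $a_k,b_k\in[x_k]$ with $x_k\notin C$ and $x_k\to x$. By symmetry it suffices to show that $a\sim x$. This is clear if $a_k=x_k$ infinitely often. We may thus assume that $a_k\in C$ and $\sigma(a_k)=p(n_k,x_k,z_k)$. In particular, $a\in C$.

If $x\notin C$, the indices $n_k$ are bounded. Along a subsequence, $n_k=n$ and $z_k\to z\in\Gamma(x)$. Then $x\in\Omega_n$ and $\sigma(a)=p(n,x,z)$, so $a$ is attached to $x$.

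If $x\in C$, then $n_k\to\infty$. The first $n_k$ coordinates of $\sigma(a_k)$ and $\sigma(x_k)$ agree, so $\sigma(a)=\sigma(x)$. Again $a\sim x$.

*Step 5: the objective.* By Step 4 we can represent $\sim$ in the form (2.2). Lemma 3.2 gives a continuous $f$ satisfying (3.2).

Let $c\in C$. If $c$ is unattached, then $q$ is constant on its class. If $c$ is attached to $x$, then (4.3) shows that $e^*\circ q$ equals $\langle e^*,q(x)\rangle-d(x)$ at every point attached to $x$. In both cases $c$ minimizes $e^*\circ q$ over its class. By (3.2) and Proposition 2.1(iii), $c\in Q(f)\subset I(f)$. This agrees with $C\subset Q\subset I$.

For $x\notin C$, Step 3 gives

$$\{q(x)-q(y)\mid y\sim x\}=\{0\}\cup d(x)\Gamma(x).$$

It now follows from (3.2) and (4.1) that $x\in Q(f)$ exactly when $x\in Q$, and that $x\in I(f)$ exactly when $x\in I$. △

Taking $I=\Omega$ classifies the sets $Q(f)$ alone. Taking $Q$ to be a singleton shows that, when $\operatorname{iri}\Theta\neq\emptyset=\operatorname{ri}\Theta$, the sets $I(f)$ are exactly the nonempty $G_\delta$ sets.

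Next we consider set-valued objectives $F\colon\Omega\rightrightarrows Z$, as in [1]. Call $x\in\Omega$ a *quasi relative optimal decision* if some $z\in F(x)$ satisfies $(z-\operatorname{qri}\Theta)\cap F(\Omega)=\emptyset$. Define *intrinsic relative optimal decisions* in the same way.

**Corollary 4.3 (classification for set-valued objectives).** *Let $\Theta$ satisfy (1.3), and let $\Omega$ be a nonempty compact metric space. Let $F$ range over the Hausdorff continuous mappings $\Omega\rightrightarrows Z$ with nonempty compact values. Then the sets of quasi relative optimal decisions are exactly the nonempty $\boldsymbol\Sigma^1_2$ subsets of $\Omega$. If $\operatorname{iri}\Theta\ne\emptyset$, the sets of intrinsic relative optimal decisions are exactly the nonempty analytic subsets of $\Omega$.*

**Proof.** The graph of $F$ is compact. Applying Proposition 4.1 to the objective $(x,z)\mapsto z$ on this graph and projecting to $\Omega$ gives necessity in both assertions.

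Conversely, a nonempty $\boldsymbol\Sigma^1_2$ set $S$ is the projection of a coanalytic set $R\subset\Omega\times\Delta$. The set $R\times\Delta$ is coanalytic and contains a Cantor set. By Theorem 4.2, it equals $Q(f)$ for some continuous $f\colon\Omega\times\Delta\times\Delta\to Z$. The mapping

$$F(x):=f(\{x\}\times\Delta\times\Delta)$$

is compact-valued and Hausdorff continuous, and its set of quasi relative optimal decisions is $S$.

If $S$ is analytic, (D1) allows us to choose $R$ to be $G_\delta$. We then apply Theorem 4.2 with $Q=I=R\times\Delta$. △

**Corollary 4.4 (measurability of optimal decisions).** *Let $\Theta$ be the positive cone of $\ell^2$. If ZFC is consistent, it neither proves nor refutes the following statement: for every Hausdorff continuous $F\colon[0,1]\rightrightarrows\ell^2$ with nonempty compact values, the set of quasi relative optimal decisions is Lebesgue measurable.*

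**Proof.** By Corollary 4.3, the statement is equivalent to the measurability of all $\boldsymbol\Sigma^1_2$ subsets of $[0,1]$. This fails under Gödel's axiom of constructibility. It holds under Martin's axiom together with the negation of the continuum hypothesis; see [12, Chapters 25 and 26]. Each of these assumptions is consistent relative to ZFC. △

Under constructibility there is also an uncountable coanalytic subset of $[0,1]$ containing no Cantor set [12, Chapter 25]. So the last clause of Theorem 4.2(i) cannot be dropped in ZFC.

For the positive cone of $\ell^2$, a non-Borel solution set already occurs with a linear objective of four variables.

**Example 4.5 (a linear objective with a non-Borel solution set).** Let $\{\omega_n\}$ list the rational points of the Euclidean unit sphere in $\mathbb R^3$. They are dense in the sphere. Define

$$f(p,r):=\big(2^{-n}(r-\langle\omega_n,p\rangle)\big)_{n\in\mathbb N}\in\ell^2,\qquad (p,r)\in\mathbb R^3\times\mathbb R.$$

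The quasi relative interior of $\ell^2_+$ consists of the strictly positive sequences. Hence $f(p,r)$ belongs to it exactly when $r>0$, $|p|\le r$, and $p/r$ is not one of the $\omega_n$.

The nonrational points of the unit circle $S^1$ form a copy of $\mathbb N^{\mathbb N}$. Let $A\subset[0,1]$ be analytic and not Borel. As in (D1), there is a compact set $H\subset[0,1]\times S^1$ such that $s\in A$ exactly when $(s,u)\in H$ for some nonrational $u$. Put

$$\Omega:=\{(0,0,s,1)\mid s\in[0,1]\}\ \cup\ \{(-u,s,0)\mid(s,u)\in H\}\subset\mathbb R^4.$$

A difference of points of $\Omega$ with positive last coordinate has the form $(u,s-s',1)$ with $(s',u)\in H$. Its image is strictly positive exactly when $s=s'$ and $u$ is nonrational. Thus $\Omega\setminus Q(f)=\{(0,0,s,1)\mid s\in A\}$.

**Remark 4.6 (comparison with known results on solution sets).** If $\operatorname{int}\Theta\neq\emptyset$, the sets of weak minimizers to compact problems are exactly the nonempty closed sets. Closedness is classical [15], and $f=\operatorname{dist}(\cdot,S)\,e$ realizes a given closed set $S$. If $\operatorname{ri}\Theta\neq\emptyset=\operatorname{int}\Theta$, Proposition 4.1 shows that $Q(f)=I(f)$ is $G_\delta$. We do not classify the sets occurring in that case.

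It was noted in [1], on the basis of examples in [4], that an intrinsic relative minimizer need not be a quasi relative one. Theorem 4.2 describes every possible discrepancy for compact problems, for every cone with $\operatorname{iri}\Theta\neq\emptyset=\operatorname{ri}\Theta$.

The $G_\delta$ property of nonsupport points, used in Proposition 2.1(i), is known; see Phelps [17]. The closest analogues of Theorem 4.2 that we know are the results on non-Borel sets of extreme points by Jayne and Rogers [11] and Kaufman [13]. Those necessarily involve noncompact sets, since the extreme points of a compact metrizable convex set form a $G_\delta$ set. Here the feasible set is compact, and the complexity comes from the ordering cone.

## 5 Scalarization of Relative Pareto Minimizers

We first show that smoothness of the objective does not restore Borel solution sets for any cone satisfying (1.3).

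**Theorem 5.1 (smooth objectives with non-Borel solution sets).** *If $\Theta$ satisfies (1.3), there is a $C^\infty$ mapping $f\colon[0,1]\to Z$ such that $Q(f)$ is not analytic. In particular, $Q(f)$ is not Borel.*

**Proof.** We again replace $Z$ by the closure of $Y$. Choose disjoint Cantor sets $C_1,C_2\subset[0,1]$, and identify them homeomorphically with $\Delta$ and $\Delta\times\Delta$, respectively. Let $A\subset C_1$ be analytic and not Borel, and let $H\subset C_2$ represent it as in (D1). Put $L:=C_1\cup H$. Define $\pi\colon L\to\Delta$ to be the identity on $C_1$ and the first coordinate on $H$.

We choose countably many $C^\infty$ functions with values in $[0,1]$. For each clopen set $V\subset\Delta$, take one that equals $1$ on $\pi^{-1}(V)$ and $0$ on the rest of $L$. For each open interval with rational endpoints that misses $L$, take one that is positive exactly on that interval. List their restrictions to $[0,1]$ as $\{g_j\}$. The relation (2.2) then identifies two distinct points exactly when both lie in $L$ and have the same $\pi$-value.

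For each binary word $s$, choose a $C^\infty$ function $\chi_s$ that equals $1$ at the points $(x,t)\in C_2$ with $t$ beginning with $s$, and equals $0$ on the rest of $C_1\cup C_2$. Apply Lemma 3.3 with numbers $\varepsilon_n$ so small that

$$\varepsilon_n\sum_{|s|=n}\|\chi_{s1}\|_{C^n}\le2^{-n}.$$

The series

$$q:=-\chi_\emptyset w_\emptyset-\sum_s\chi_{s1}\,(w_{s1}-w_s)$$

converges uniformly with all its derivatives. Moreover, $q=0$ on $C_1$ and $q(x,t)=-\theta(t)$ on $C_2$.

Now apply Lemma 3.2 with $\|v_j\|\le2^{-j}/(1+\|g_j\|_{C^j})$. The resulting $f$ is $C^\infty$. Within the class of $x\in C_1$, the only differences of $q$-values on which $e^*$ is positive are

$$q(x)-q(x,t)=\theta(t),\qquad(x,t)\in H.$$

All other classes are singletons. By (3.2) and (3.4), $Q(f)=[0,1]\setminus A$, which is not analytic by (D2). △

Scalarization methods generate solutions of (1.1) by minimizing scalar functions that depend on a parameter, such as a weight or a reference point. The next definition allows infinite-dimensional parameters, auxiliary closed constraints, and arbitrary dependence on the problem.

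**Definition 5.2 (scalarization schemes).** A *scalarization scheme* on $\Omega$ consists of a Polish space $T$ and a Borel function $\varphi\colon T\times\Omega\to(-\infty,\infty]$ that is lower semicontinuous in its second variable. It *generates* the set

$$S_\varphi:=\Big\{x\in\Omega\ \Big|\ \varphi(\lambda,x)=\min_{y\in\Omega}\varphi(\lambda,y)<\infty\ \text{ for some }\lambda\in T\Big\}.$$

**Theorem 5.3 (cones admitting complete scalarization).** *Let $\Theta$ be a closed convex cone in a Banach space, not a linear subspace, with $\operatorname{qri}\Theta\neq\emptyset$. The following are equivalent:*

(a) *$\operatorname{ri}\Theta\neq\emptyset$.*

(b) *$Q(f)$ is $G_\delta$ for every compact problem.*

(c) *$Q(f)$ is Borel for every $C^\infty$ mapping $f\colon[0,1]\to Z$.*

(d) *For every compact problem, some scalarization scheme generates $Q(f)$.*

(e) *For every $C^\infty$ mapping $f\colon[0,1]\to Z$, some scalarization scheme generates $Q(f)$.*

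*In contrast, whenever $\operatorname{iri}\Theta\neq\emptyset$, some scalarization scheme generates $I(f)$ for every compact problem.*

**Proof.** We start with the last assertion. Take $T:=\Omega$ and the jointly lower semicontinuous function

$$\varphi(u,x):=-\nu\big(f(u)-f(x)\big).$$

If $x\in I(f)$, then $\varphi(x,y)\ge0=\varphi(x,x)$ for all $y$, so $x\in S_\varphi$. If $x\notin I(f)$, choose $y$ with $\nu(f(x)-f(y))>0$. Superadditivity of $\nu$ gives $\varphi(u,y)<\varphi(u,x)$ whenever $\varphi(u,x)$ is finite. Thus $S_\varphi=I(f)$.

Under (a) we have $Q(f)=I(f)$. Hence (a) implies (d), and it implies (b) by Proposition 4.1. The implications (b)⇒(c) and (d)⇒(e) are immediate. Theorem 5.1 gives (c)⇒(a).

The same theorem gives (e)⇒(a) once we know that every $S_\varphi$ is analytic. Put $m(\lambda):=\min_y\varphi(\lambda,y)$. For each real $r$, the set $\{m\le r\}$ is the projection of the Borel set $\{\varphi\le r\}$, whose sections are compact. By (D4), $m$ is Borel. Therefore $S_\varphi$ is the projection of the Borel set $\{(\lambda,x)\mid\varphi(\lambda,x)=m(\lambda)<\infty\}$, and so it is analytic. △

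The obstruction disappears for convex problems. Recall that $f$ is *$\Theta$-convex* on a convex set if $f(tx+(1-t)y)\le tf(x)+(1-t)f(y)$ for all $x,y$ in that set and $t\in[0,1]$.

**Proposition 5.4 (convex compact problems).** *Let $\Omega$ be a nonempty compact convex subset of a Banach space, and let $f\colon\Omega\to Z$ be continuous and $\Theta$-convex. Then $x\in Q(f)$ if and only if, for some $z^*\in\Lambda$, the point $x$ minimizes $z^*\circ f$ over $\{y\in\Omega\mid f(y)\le f(x)\}$. Moreover, $Q(f)$ is a countable union of $G_\delta$ sets.*

**Proof.** Sufficiency follows from (2.1). Let $x\in Q(f)$, and let $\{y_k\}$ be dense in $\{y\in\Omega\mid f(y)\le f(x)\}$. For $\bar y:=\sum_k2^{-k}y_k$, convexity and continuity give

$$f(x)-f(\bar y)\ge\sum_k2^{-k}\big(f(x)-f(y_k)\big)\ge0.$$

The left-hand side is not in $\operatorname{qri}\Theta$, so some $z^*\in\Lambda$ vanishes on it. Then $z^*$ vanishes on every $f(x)-f(y_k)$. By continuity it vanishes on $f(x)-f(y)$ whenever $f(y)\le f(x)$, which proves necessity.

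Since $\|z^*\|\le n\|e^*\|$ for some $n$, it follows that

$$Q(f)=\bigcup_n\operatorname{Sol}\big(f;\{z\in\Theta\mid\mu_n(z)>0\}\big).$$

Each set in this union is $G_\delta$ by the first paragraph of the proof of Proposition 4.1. △

**Remark 5.5 (comparison with known scalarization results).** The scheme generating $I(f)$ in Theorem 5.3 is the classical one of Pascoletti and Serafini [16] and Gerth and Weidner [7]. See [8] for scalarization with cones having nonempty intrinsic relative interior. The averaging argument in Proposition 5.4 is the standard exhaustion device of Halmos and Savage [10].

The new part of Theorem 5.3 is the necessity of (a). Under (1.3), the problem in Theorem 5.1 defeats every scheme in Definition 5.2, linear or nonlinear: the scheme either misses a quasi relative minimizer or generates a point that is not one.
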